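\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage{listings}

\newtheorem{thm}{Theorem}[section]

\newcommand{\Real}{\mathbb R}
\newcommand{\bx}{\mathbf x}
\newcommand{\bp}{\mathbf p}
\newcommand{\bv}{\mathbf v}
\newcommand{\F}{\mathcal F}

\begin{document}

\title[Convergence of the online cross-entropy method]{A short convergence proof for the online cross-entropy method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The two online cross-entropy methods of Szita and L\H{o}rincz \cite{SL} converge to a 0/1 vector, and for small smoothing factors they sample the optimum with high probability. We give a short, self-contained proof of this theorem by counting the samples that differ from the rounded parameter vector.
\end{abstract}

\maketitle

\section{Introduction}

The cross-entropy method (CEM) \cite{Rub} optimizes a function by moving a sampling distribution towards the best members of a batch of samples. Szita and L\H{o}rincz \cite{SL} introduced two variants that process one sample at a time, and derived their convergence by a reduction to the analysis of the batch method by Costa, Jones and Kroese \cite{CJK}. This is the only earlier proof for the online variants that we know of.

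Here we prove the theorem directly. Whatever has happened so far, with probability at least some fixed $c>0$ every future sample equals the rounded parameter vector. Each sample that differs from this vector is therefore the last such sample with probability at least $c$, so the expected number of such samples is at most $1/c$. The proof needs only elementary conditional probability and the geometric series. A separate final subsection treats an optional step of the algorithm that the proof in \cite{SL} does not cover.

\section{The algorithms}

\subsection{Online CEM for combinatorial optimization}

Let $D=\{0,1\}^n$ and $f:D\to\Real$, and let $\bx^*\in D$ be an optimal solution. Our estimate for sampling $\bx^*$ holds for every point of $D$, so $\bx^*$ may be a minimizer or a maximizer. For $\bp\in[0,1]^n$, let $g(\bp)$ be the product of Bernoulli distributions with parameters $p_i$. It gives $\bx\in D$ the probability
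\begin{equation}\label{eq:g}
  g(\bp;\bx)=\prod_{i=1}^n\bigl(1-|p_i-x_i|\bigr).
\end{equation}

Both variants have a window size $N\geq1$, a selection ratio $\rho\in(0,1]$ and a smoothing factor $\alpha>0$, and both run the loop of Figure~\ref{alg:online}. They differ in the test that declares a sample \emph{elite}, and slightly in the stepsize $\alpha_1$, which is proportional to $\alpha$. For the updated parameters to be probabilities we need $\alpha_1\leq1$, and this is assumed throughout. We use the convention $0^0=1$.

\begin{figure}[ht]
\lstset{columns=fullflexible,frame=TB,mathescape,keepspaces=true}
\begin{lstlisting}
     for $t=0,1,2,\ldots$
        sample $\bx^{(t)}$ according to $g(\bp_t)$
        if $\bx^{(t)}$ is elite then
            $\bp_{t+1} := (1-\alpha_1)\,\bp_t+\alpha_1\,\bx^{(t)}$
        else
            $\bp_{t+1} := \bp_t$
\end{lstlisting}
\caption{The loop shared by the online variants.}\label{alg:online}
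\end{figure}

\subsection{The sliding window version}

Here $\alpha_1=\alpha/\lceil\rho N\rceil$. The sample $\bx^{(t)}$ is elite if $t\geq N$ and $f(\bx^{(t)})$ is greater than or equal to the $\lceil\rho N\rceil$th largest of the $N$ values $f(\bx^{(t-N+1)}),\ldots,f(\bx^{(t)})$.

\subsection{The memoryless version}

Here $\alpha_1=\alpha/(\rho N)$, and $\bx^{(t)}$ is elite if $f(\bx^{(t)})\geq\gamma_t$. The threshold starts from an arbitrary $\gamma_0\in\Real$ and follows the rule
\begin{equation}\label{eq:gamma}
  \gamma_{t+1}=
  \begin{cases}
    \gamma_t+(1-\rho)\Delta & \text{if $\bx^{(t)}$ is elite,}\\
    \gamma_t-\rho\Delta & \text{otherwise,}
  \end{cases}
\end{equation}
where $\Delta>0$ is a constant.

\section{Convergence analysis}

We first recall the earlier results and then turn to the online methods. Throughout, $\F_t$ is the $\sigma$-algebra generated by $\bx^{(0)},\ldots,\bx^{(t-1)}$. These samples determine $\bp_t$, and $\Pr(\bx^{(t)}=\bx\mid\F_t)=g(\bp_t;\bx)$.

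\subsection{The batch method and earlier proofs}

Costa et al.\ \cite{CJK} showed that the parameters of the batch method with a constant smoothing factor converge almost surely to a 0/1 vector, and that the probability of sampling the optimum tends to 1 as $\alpha\to0$. Wu and Kolonko \cite{WK} showed, for a generalized batch method, that the samples themselves freeze at a single solution after finitely many iterations.

The convergence argument of \cite{SL} has four stages. It shows that there are almost surely infinitely many updates, passes to the subsequence of elite samples, shows that the increments of each coordinate change sign finitely often, and identifies the limit as 0 or 1. For the last two stages it refers to \cite{CJK}. The passage to the subsequence needs care, because an elite sample need not have distribution $g(\bp_t)$. For example, if $n=1$, $f(x)=x$ and $0<\gamma_t\leq1$, then an elite sample at time $t$ equals 1, however small $p_t$ is. The proof below replaces the four stages by one estimate for the whole vector, in the original time scale, and never conditions on a sample being elite.

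We use no result of these papers, but several ideas are borrowed. Step 1 below is a condensed form of the calculation in \cite{CJK,SL}. Bounding the probability of repeating one choice forever by an infinite product is a classical idea. It is used in \cite{CJK}, and Lamberton, Pag\`es and Tarr\`es \cite[Proposition 4 and Corollary 1(a)]{LPT} obtain from it a bound of the same shape as \eqref{eq:c} for the two-armed bandit algorithm. For that model, Norman \cite{Nor} studied the total number of alternations between the two choices. The last-exit decomposition in Step 4 is familiar from transient Markov chains. What we add is the choice to count deviations from the rounded parameter vector, together with the deterministic observation in Step 2, which is all that this count requires of the elite test.

\subsection{The online methods}

The following is Theorem 3.2 of \cite{SL}, with an explicit bound and the additional conclusion that the samples freeze.

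\begin{thm}\label{thm:main}
Let $\bp_0\in(0,1)^n$ and $\phi=g(\bp_0;\bx^*)>0$. For both online variants and every $f$:
\begin{enumerate}
\item[(i)] The optimum $\bx^*$ is sampled with probability at least $1-e^{-\phi/(n\alpha_1)}$, which tends to $1$ as $\alpha\to0$.
\item[(ii)] With probability $1$, $\bp_t$ converges to a 0/1 vector, and all but finitely many samples equal this vector.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Step 1: sampling the optimum.} In one step, $p_{t,i}$ and $1-p_{t,i}$ each keep at least a fraction $1-\alpha_1$ of their value. Hence $g(\bp_t;\bx^*)\geq\phi(1-\alpha_1)^{nt}$ after every history, and the probability that $\bx^*$ is never sampled is at most
\[
  \prod_{t\geq0}\bigl(1-\phi(1-\alpha_1)^{nt}\bigr)
  \leq\exp\Bigl(-\frac{\phi}{1-(1-\alpha_1)^n}\Bigr)
  \leq e^{-\phi/(n\alpha_1)}.
\]
This proves (i).

\smallskip
\emph{Step 2: there is a constant $L$ such that any $L$ consecutive identical samples include an elite one.} For the sliding window, take $L=N+1$. The last of the samples has index at least $N$ and ties with its entire window, so it is elite. In the memoryless version the threshold can rise only when it is at most $\max f$, so it never exceeds $G=\max\{\gamma_0,\Delta+\max f\}$. Take $L$ with $G-(L-1)\rho\Delta\leq\min f$. After $L-1$ consecutive non-elite samples the threshold is at most $\min f$, so the next sample is elite.

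\smallskip
\emph{Step 3: deviations may stop at any time.} Let $[\bp]\in D$ be $\bp$ with each coordinate rounded to the nearest integer, $1/2$ being rounded up. Call time $t$ a \emph{deviation} if $\bx^{(t)}\neq[\bp_t]$.

Fix $t$, put $\bv=[\bp_t]$, and suppose that none of the $k\geq0$ times $t,\ldots,t+k-1$ is a deviation. Moving $\bp$ towards $[\bp]$ does not change $[\bp]$, so these $k$ samples all equal $\bv$, and $[\bp_{t+k}]=\bv$. By Step 2, at least $\lfloor k/L\rfloor$ of them are elite, and each elite one multiplies $\bp-\bv$ by $1-\alpha_1$. Therefore
\begin{equation}\label{eq:contract}
  |p_{t+k,i}-v_i|\leq u_k/2\quad\text{for all $i$,}\qquad
  \text{where } u_k=(1-\alpha_1)^{\lfloor k/L\rfloor}.
\end{equation}
By \eqref{eq:g}, the conditional probability that time $t+k$ is not a deviation either is at least $(1-u_k/2)^n$. Now $1-u/2\geq2^{-u}$ on $[0,1]$ by convexity, and $\sum_{k\geq0}u_k=L/\alpha_1$. Multiplying over $k$ gives
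\begin{equation}\label{eq:c}
  \Pr(\text{no deviation at any time}\geq t\mid\F_t)
  \geq 2^{-nL/\alpha_1}=:c>0.
\end{equation}

\smallskip
\emph{Step 4: counting deviations.} The events ``$t$ is the last deviation'' are disjoint. Whether $t$ is a deviation is determined by $\F_{t+1}$, so \eqref{eq:c}, applied at time $t+1$, gives
\[
  1\geq\sum_{t\geq0}\Pr(t\text{ is the last deviation})
  \geq c\sum_{t\geq0}\Pr(t\text{ is a deviation}).
\]
The number of deviations thus has expectation at most $1/c$, and it is finite with probability 1. For a time $t$ later than all deviations, every sample from $t$ on equals $\bv=[\bp_t]$, and \eqref{eq:contract} holds for all $k$. Hence $\bp_{t+k}\to\bv$, which proves (ii).
\end{proof}

\subsection{The memoryless method with adaptive $\Delta$}

The proof of the theorem of \cite{SL} is now complete; like the original, it takes $\Delta$ to be constant. The pseudocode in \cite{SL} also mentions an optional step, in which $\Delta$ in \eqref{eq:gamma} is replaced by $\Delta_t$, where
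\[
  \Delta_{t+1}=(1-\beta)\Delta_t+\beta\kappa\,
  \bigl|f(\bx^{(t)})-f(\bx^{(t-1)})\bigr|\qquad(t\geq1),
\]
with $\beta\in(0,1]$, $\kappa>0$ and $\Delta_0=\Delta_1>0$. With this step, convergence to a 0/1 vector can fail. If $f$ is constant, then $\sum_t\Delta_t<\infty$, so for large $\gamma_0$ no sample is ever elite and $\bp_t=\bp_0$ for all $t$. We show that constant functions are the only exception.

For this supplement we use L\'evy's 0--1 law \cite[Chapter 14]{Wil}: if $B\in\sigma(\bigcup_t\F_t)$, then $\Pr(B\mid\F_t)$ converges almost surely to the indicator of $B$.

\begin{thm}
Let $\bp_0\in(0,1)^n$ and let $f$ be non-constant. For the memoryless method with adaptive $\Delta$, statement {\rm(i)} of Theorem~\ref{thm:main} holds, and $\bp_t$ converges to a 0/1 vector with probability $1$.
\end{thm}

\begin{proof}
Step 1 did not use the elite test, so (i) still holds.

After any history with $\bp_t\in(0,1)^n$, another elite sample occurs almost surely. Indeed, until it does, the samples can be read off an i.i.d.\ sequence with distribution $g(\bp_t)$. Almost surely, a maximizer of $f$ directly follows a minimizer infinitely often in this sequence. If no sample were elite, we would thus have $\sum_s\Delta_s=\infty$ and $\gamma_s\to-\infty$, a contradiction. If $\alpha_1=1$, the first elite sample moves the parameter to a 0/1 vector, where it stays. So let $\alpha_1<1$. Then $\bp_t$ stays in $(0,1)^n$, and almost surely there are infinitely many elite samples.

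Fix $\bv\in D$, and call a sample \emph{superior} if it is elite and its $f$-value exceeds $f(\bv)$. Condition on a history $\bx^{(0)},\ldots,\bx^{(t-1)}$ whose last sample is elite and equals $\bv$. Call a time $s\geq t$ a \emph{trial} if $\gamma_s\leq f(\bv)$ and no superior sample occurs at times $t,\ldots,s-1$. Whether $s$ is a trial is determined by $\F_s$. A trial \emph{fails} if its sample is not $\bv$.

A trial that does not fail yields an elite sample. Conversely, from time $t$ on, every elite sample that precedes all superior ones occurs at a trial. Hence, if the $k$th trial occurs at time $s$ and no earlier trial has failed, the updates at times $t-1,\ldots,s-1$ are exactly $k$ moves towards $\bv$. Then $|p_{s,i}-v_i|\leq(1-\alpha_1)^k$ for all $i$, and this trial fails with conditional probability at most $1-(1-(1-\alpha_1)^k)^n$. It follows that no trial fails with probability at least
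\[
  c'=\prod_{k\geq1}\bigl(1-(1-\alpha_1)^k\bigr)^n>0.
\]
In that case, either a superior sample occurs at some time $\geq t$, or all elite samples from time $t$ on equal $\bv$.

Let $B_{\bv,m}$ be the event that a superior sample occurs at some time $\geq m$, or that all but finitely many elite samples equal $\bv$. We have shown that $\Pr(B_{\bv,m}\mid\F_t)\geq c'$ whenever $t\geq m$ and $\bx^{(t-1)}=\bv$ is elite. By L\'evy's law, the following holds almost surely for all of the countably many pairs $(\bv,m)$: if $\bv$ is elite infinitely often, then $B_{\bv,m}$ occurs.

Among the vectors that are elite infinitely often, choose $\bv$ with the largest $f$-value. Since $D$ is finite, there are only finitely many superior samples, and we choose $m$ later than all of them. Then $B_{\bv,m}$ says that all but finitely many of the infinitely many updates are moves towards $\bv$. Hence $\bp_t\to\bv$.
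\end{proof}

\end{document}
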